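\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\with}{\mathbin{\&}}
\newcommand{\lolli}{\multimap}
\newcommand{\fal}{\mathbf{f}}
\newcommand{\bel}{\mathsf{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\FLe}{\ensuremath{\mathsf{FL_e}}}
\newcommand{\Rel}{\ensuremath{\mathsf{R}}}
\newcommand{\ILLs}{\ensuremath{\mathsf{ILLs}}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{The limits of supermajority voting in substructural logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Porello showed that majority voting is consistent when classical judgments are translated into the additive connectives of linear logic. We ask whether a higher quota permits a stronger collective logic. For every axiomatic extension of the commutative substructural logic \FLe, we prove that the consistency of a quota rule on all propositional agendas depends only on the number $d$ of dissenters that it may overrule, and not on the number $n>2d$ of voters. Thus, if the majority rule fails once, a constant number of dissenters produces paradoxes in arbitrarily large groups. Every cut-off for $d$ occurs among the one-axiom extensions of the relevant logic \Rel. Independence of $n$ also holds for positive, non-nested beliefs of a corporate agent under the counterparts of Porello's axioms. For such beliefs, dropping positive introspection makes every proportional threshold in $[1/2,1)$ possible.
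\end{abstract}

\maketitle

\section{Introduction}

An attitude is ascribed to a group in an \emph{aggregative} way when it results from a vote among the members. The standard obstacle to this view is the doctrinal paradox: consistent individuals may accept, by majority, an inconsistent set of propositions \cite{KS,LP}. A familiar remedy is to raise the quota. On a fixed classical agenda, a sufficiently large supermajority always returns a consistent outcome \cite{DL}.

Porello developed another remedy, which keeps the majority rule and weakens the logic of the group \cite{P13,P18}. The individuals reason classically, while the accepted propositions are read by means of the additive connectives of linear logic. The outcome is then consistent on \emph{every} agenda. This possibility result supports the logics of collective actions, beliefs and obligations of \cite{P18}. That paper closes by proposing to move to supermajorities, to strengthen the propositional base, and to study the principles of corporate attitudes.

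It is natural to expect a trade-off between the first two proposals. Linear logic is compatible with the majority rule and classical logic requires unanimity, so some intermediate logic might require two thirds of the votes, or ninety-nine per cent of them. We show that there is no such logic among the commutative substructural logics.

Let $Q_{n,d}$, for $n>2d$, be the rule by which $n$ agents accept a proposition when at most $d$ of them reject it. The majority rule is $Q_{2d+1,d}$. Call a rule \emph{safe} for a logic if its translated outcome is consistent in that logic for all propositional agendas and all classical profiles. Our base logic \FLe\ is exponential-free intuitionistic linear logic, with negation defined from a falsity constant. We prove the following.

\begin{enumerate}
\item Every axiomatic extension $L$ of \FLe\ has a \emph{critical number} $\kappa(L)\in\{0,1,\dots,\infty\}$ such that
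\[
Q_{n,d}\text{ is safe for }L\quad\text{iff}\quad d<\kappa(L).
\]
If $\kappa(L)$ is finite, every safe rule given by a family of winning coalitions allows some set of at most $\kappa(L)$ agents to block any decision. An explicit list of sequents determines whether $\kappa(L)$ is finite (Theorem \ref{th:main}).
\item Every finite critical number is attained by adding one axiom to \Rel\ (Theorem \ref{th:values}). For instance, there is a logic in which a court of nine never contradicts itself by majority and a court of eleven may. In that logic, an assembly of a million may contradict itself without ever overruling more than five members.
\item Critical numbers also exist for the extensions of the logic with strong negation of \cite{P18} (Theorem \ref{th:strong}), and for positive, non-nested corporate beliefs under the counterparts of the axioms proposed there (Theorem \ref{th:belief}). The latter result needs positive introspection: without it, every real threshold in $[1/2,1)$ occurs (Theorem \ref{th:theta}).
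\end{enumerate}

The difficulty is that, without weakening, a superset of an inconsistent set need not derive a contradiction. Hence a small paradox cannot simply be padded into a large one. We extract from any majority paradox a restricted form of weakening, and we strengthen it by substituting the paradox into itself.

The closest work is Porello's \cite{P13,P17,P18}, which establishes possibility and impossibility results for particular systems, including fragments of linear and relevant logics. Here we treat all the extensions of \FLe\ at once. When individuals and group share classical logic, Dietrich and List \cite{DL} determine the consistent quotas from the sizes of the minimally inconsistent subsets of the agenda; see also Nehring and Puppe \cite{NP}, Dietrich's general logics \cite{D07}, and the recent application in \cite{LED}. That argument distributes the proper subsets of a minimally inconsistent set among the voters. It is unavailable here, because a set that is consistent for the group need not be acceptable to any classical voter. Our bound on blocking coalitions extends the classical need for a vetoer, in the tradition of Nakamura \cite{N79}. Condition (C2) below is modelled on the linearisation of structural axioms \cite{CGT}.

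Section 2 works through an example. Sections 3 and 4 fix the voting rules and the logics. Section 5 proves the main theorem and Section 6 realises all the critical numbers. Section 7 deals with strong negation and corporate beliefs, and Section 8 lists what remains open. The algebras that we use are verified in the Appendix.

\section{A doctrinal paradox without weakening}

Three judges hold three mutually exclusive positions $\alpha_1,\alpha_2,\alpha_3$, and they vote on the disjunctions of two positions.

\begin{center}
\begin{tabular}{cccc}
 & $\alpha_2\vee\alpha_3$ & $\alpha_1\vee\alpha_3$ & $\alpha_1\vee\alpha_2$\\
\hline
$1$ & no & yes & yes\\
$2$ & yes & no & yes\\
$3$ & yes & yes & no\\
\hline
maj. & yes & yes & yes
\end{tabular}
\end{center}

Write $a_i$ for the additive reading of $\alpha_i$ and $\fal$ for falsity, so that $a_i,a_j\vdash\fal$ for $i\neq j$. The group accepts $a_2\oplus a_3$, $a_1\oplus a_3$ and $a_1\oplus a_2$. To refute this outcome by cases, we need the sequents $a_i,a_i,a_j\vdash\fal$, for $i\neq j$, and $a_1,a_2,a_3\vdash\fal$. Linear logic does not provide them, since each has one premise too many.

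Now add the \emph{mingle} axiom $\phi\otimes\phi\lolli\phi$. Its instance for $\phi\oplus\psi$ gives $\phi,\psi\vdash\phi\oplus\psi$, so all the cases are refuted. The paradox also extends to $n$ judges who vote on the $n$ disjunctions of $n-1$ positions. Each case involves at least two positions. By mingle, we merge the copies of one position into a single copy, we merge the other premises into their disjunction, and we derive $\fal$. Thus even the quota $n-1$ fails.

This argument is specific to mingle. With the weaker axiom $\phi\otimes\phi\otimes\phi\lolli\phi$, three judges never produce a paradox, although five can (Fact \ref{fact:knot}). What is general is that a paradox can be transferred to larger groups without increasing the number of dissenters.

\section{A model of Judgment Aggregation}

Let $N=\{1,\dots,n\}$ be the set of agents. An \emph{agenda} $\Phi$ is a finite set of contingent formulas of classical propositional logic, written with $\neg,\wedge,\vee$, that is closed under complements. A \emph{profile} $\mathbf J=(J_1,\dots,J_n)$ lists a classically consistent and complete subset of $\Phi$ for each agent. We fix a valuation $v_i$ that satisfies exactly the formulas of $\Phi$ that are in $J_i$.

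A \emph{voting rule} is a non-empty family $\W$ of subsets of $N$, the \emph{winning coalitions}, that is closed under supersets and in which any two members intersect. Its outcome is
\[
\W(\mathbf J)=\{\phi\in\Phi\mid\{i\mid\phi\in J_i\}\in\W\}.
\]
A coalition is \emph{blocking} if it meets every winning coalition. For $n>2d\geq0$, the \emph{quota rule} $Q_{n,d}$ consists of the coalitions with at least $n-d$ members. Its blocking coalitions are those with at least $d+1$ members.

We shall often use the formulas
\[
\alpha^n_i=p_i\wedge\bigwedge_{j\in N\setminus\{i\}}\neg p_j\qquad(i\in N)
\]
and the \emph{standard valuations}, where $v_i$ makes only $p_i$ true. For non-empty $S\subseteq N$, the formula $\bigvee_{i\in S}\alpha^n_i$ is contingent and, under these valuations, it is accepted exactly by the members of $S$.

\section{Background on Substructural Logics}

The logic \FLe\ has the connectives $\otimes,\lolli,\with,\oplus$ and the constants $\mathbf 1$ and $\fal$ \cite{GJKO}. It is axiomatised by axioms 3--15 of \cite[Table 1]{P18}, with modus ponens and adjunction (from $\phi$ and $\psi$ infer $\phi\with\psi$). No axiom concerns $\fal$. We put $\neg\phi=\phi\lolli\fal$.

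\begin{definition}
A \emph{logic} is a set $L$ of formulas, in the language of \FLe\ or in an expansion of it, that contains all the instances of the axioms of \FLe\ and is closed under modus ponens, adjunction and uniform substitution. We write $\phi_1,\dots,\phi_m\vdash\psi$ if $\phi_1\otimes\dots\otimes\phi_m\lolli\psi\in L$.
\end{definition}

The relation $\vdash$ obeys cut and the usual sequent rules of intuitionistic linear logic. In particular, it admits reasoning by cases: $\Gamma,\phi\oplus\psi\vdash\chi$ iff $\Gamma,\phi\vdash\chi$ and $\Gamma,\psi\vdash\chi$. Classical linear logic adds $\neg\neg\phi\lolli\phi$, and there $\fal$ represents the empty conclusion of a sequent. The relevant logic \Rel\ further adds contraction, $\phi\lolli\phi\otimes\phi$, and the distribution of $\with$ over $\oplus$. Affine, \L ukasiewicz, intuitionistic and classical logic are also logics in our sense. Strong negation is postponed to Section 7.

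The \emph{additive translation} $\phi'$ of a classical formula $\phi$ replaces $\wedge$ by $\with$ and $\vee$ by $\oplus$, and reads $\neg$ as above \cite{P13,P18}. We put $a^n_i=(\alpha^n_i)'$. A family of formulas $(\xi_i)_{i\in I}$ is \emph{exclusive} if $\xi_i,\xi_j\vdash\fal$ for all $i\neq j$. The family $(a^n_i)_{i\in N}$ is exclusive in every logic, because $a^n_i\vdash p_i$ and $a^n_j\vdash\neg p_i$.

\begin{definition}
A voting rule $\W$ is \emph{safe} for $L$ if there are no agenda, profile $\mathbf J$ and formulas $\gamma_1,\dots,\gamma_m\in\W(\mathbf J)$, with $m\geq1$ and repetitions allowed, such that $\gamma_1',\dots,\gamma_m'\vdash\fal$.
\end{definition}

One could forbid repetitions, or count only derivations that use the entire outcome. The proof of Lemma \ref{lem:dilemma} shows that these variants define the same safe rules.

\section{An impossibility result for supermajorities}

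\begin{theorem}\label{th:main}
For every logic $L$ there is $\kappa(L)\in\{0,1,\dots,\infty\}$ such that:
\begin{itemize}
\item[(i)] for all $n>2d\geq 0$, the rule $Q_{n,d}$ is safe for $L$ iff $d<\kappa(L)$;
\item[(ii)] if $\kappa(L)$ is finite, every voting rule that is safe for $L$ has a blocking coalition with at most $\kappa(L)$ members;
\item[(iii)] $\kappa(L)$ is finite iff, for some $k>l\geq0$,
\begin{equation}\label{eq:hook}
\underbrace{a^{l+1}_1,\dots,a^{l+1}_1}_{k},\,a^{l+1}_2,\dots,a^{l+1}_{l+1}\vdash\fal.
\end{equation}
\end{itemize}
\end{theorem}

In particular, suppose that the majority rule is unsafe for $L$ for some $n$. Then, for each $\theta<1$, requiring a proportion $\theta$ of the votes is unsafe for all large $n$.

We first turn safety into a property of multisets of agents. The rest of the proof is combinatorial.

\subsection{From profiles to tallies}

A \emph{tally} is a non-empty finite multiset of positive integers, which we regard as agents. We write tallies additively, and $e_i$ is the tally with the single element $i$. The \emph{size} $|x|$ of a tally counts repetitions, and its \emph{support} is the set of agents that occur in it.

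\begin{definition}
$\Omega(L)$ is the set of tallies $e_{i_1}+\dots+e_{i_m}$ such that $\xi_{i_1},\dots,\xi_{i_m}\vdash\fal$ for every exclusive family $(\xi_i)$ indexed by the support.
\end{definition}

\begin{lemma}\label{lem:subst}
Suppose that $\gamma_1',\dots,\gamma_m'\vdash\fal$ and that $v_{i_t}$ satisfies $\gamma_t$ for each $t$. Then $e_{i_1}+\dots+e_{i_m}\in\Omega(L)$.
\end{lemma}

\begin{proof}
Let $I=\{i_1,\dots,i_m\}$ and let $(\xi_i)_{i\in I}$ be exclusive. For an atom $p$, let $\sigma(p)$ be the additive disjunction of those $\xi_i$ for which $v_i$ satisfies $p$. If there are none, let $\sigma(p)=\neg\bigoplus_{i\in I}\xi_i$. For every $i\in I$ and every classical $\phi$, we claim that
\begin{equation}\label{eq:subst}
\xi_i\vdash\sigma(\phi')\ \text{ if $v_i$ satisfies $\phi$},\qquad
\xi_i,\sigma(\phi')\vdash\fal\ \text{ otherwise}.
\end{equation}
For atoms, this follows from exclusiveness and the definition of $\sigma$. Negation exchanges the two statements, by the rules for $\lolli$. For a true conjunction or a false disjunction, we combine the induction hypotheses for both components. For a false conjunction or a true disjunction, we use the hypothesis for a component that decides its value.

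By substitution, $\sigma(\gamma_1'),\dots,\sigma(\gamma_m')\vdash\fal$. Cutting with \eqref{eq:subst} gives $\xi_{i_1},\dots,\xi_{i_m}\vdash\fal$.
\end{proof}

A \emph{selection} from a list of coalitions $S_1,\dots,S_m$ is a tally $e_{i_1}+\dots+e_{i_m}$ with $i_t\in S_t$ for each $t$. Given a set $\Omega$ of tallies, an \emph{$\Omega$-dilemma} for $\W$ is a non-empty list of winning coalitions all of whose selections are in $\Omega$.

\begin{lemma}\label{lem:dilemma}
A voting rule is unsafe for $L$ iff it has an $\Omega(L)$-dilemma.
\end{lemma}

\begin{proof}
If $\gamma_1,\dots,\gamma_m$ witness unsafety, then the coalitions that accept them form a dilemma, by Lemma \ref{lem:subst}.

Conversely, let $S_1,\dots,S_m$ be a dilemma. Let $\gamma_t$ be the conjunction of $t$ copies of $\bigvee_{i\in S_t}\alpha^n_i$. These formulas are distinct, and $\gamma_t'$ is interderivable with $\bigoplus_{i\in S_t}a^n_i$. Take the agenda made of the $\gamma_t$ and their negations, with the standard valuations. The outcome is exactly $\{\gamma_1,\dots,\gamma_m\}$. Reasoning by cases reduces $\gamma_1',\dots,\gamma_m'\vdash\fal$ to the sequents $a^n_{i_1},\dots,a^n_{i_m}\vdash\fal$ with $i_t\in S_t$. They hold because all the selections are in $\Omega(L)$.
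\end{proof}

\begin{definition}
A set $\Omega$ of tallies is \emph{closed} if:
\begin{itemize}
\item[(C1)] $e_i+e_j\in\Omega$ for $i\neq j$;
\item[(C2)] if $e_{i_1}+\dots+e_{i_m}\in\Omega$, and $x_1,\dots,x_m$ are tallies with $x_s+x_t\in\Omega$ whenever $i_s\neq i_t$, then $x_1+\dots+x_m\in\Omega$.
\end{itemize}
\end{definition}

Taking tallies $x_t$ of size one in (C2), we see that a closed set is invariant under permutations of the agents. For the same reason it is closed under \emph{splitting}, that is, replacing some occurrences of an agent by an agent outside the support.

\begin{lemma}\label{lem:closed}
$\Omega(L)$ is closed.
\end{lemma}

\begin{proof}
(C1) is the definition of exclusiveness. For (C2), let $(\xi_j)$ be an exclusive family indexed by the support of $x_1+\dots+x_m$. Let $\pi_t$ be the tensor product of the formulas $\xi_j$, each taken as often as $j$ occurs in $x_t$. For $i\in\{i_1,\dots,i_m\}$, put
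\[
\eta_i=\bigoplus\{\pi_t\mid i_t=i\}.
\]
By hypothesis, $\pi_s,\pi_t\vdash\fal$ whenever $i_s\neq i_t$. So $(\eta_i)$ is exclusive, and therefore $\eta_{i_1},\dots,\eta_{i_m}\vdash\fal$. Since $\pi_t\vdash\eta_{i_t}$, we obtain $\pi_1,\dots,\pi_m\vdash\fal$, as required.
\end{proof}

\subsection{Amplifying a dilemma}

In this subsection, $\Omega$ is any closed set. A tally is \emph{lopsided} if one agent accounts for more than half of its size. A tally $w$ is \emph{universal} if $w+e_i\in\Omega$ for every positive integer $i$. A dilemma for a quota rule supplies a tally of each kind.

\begin{lemma}\label{lem:extract}
If $Q_{n,d}$ has an $\Omega$-dilemma, then $\Omega$ has a lopsided member and there is a universal tally whose support has at most $d+1$ elements.
\end{lemma}

\begin{proof}
Let $S_1,\dots,S_m$ be the dilemma. Each $S_t$ contains at least $d+1$ of the agents $1,\dots,2d+1$. Shrinking a coalition only removes selections, so we may assume that each $S_t$ consists of exactly $d+1$ of these agents. Some agent then belongs to at least $m(d+1)/(2d+1)>m/2$ of the coalitions. Selecting that agent whenever possible gives a lopsided member of $\Omega$.

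If $m=1$, then (C2) puts every tally in $\Omega$, and $e_1$ is universal. Otherwise, since every $S_t$ meets $S_1$, there is a selection $w$ from $S_2,\dots,S_m$ whose support is included in $S_1$. For $i\in S_1$, the tally $w+e_i$ is a selection from the dilemma. For $i\notin S_1$, it is obtained from such a selection by splitting. Hence $w$ is universal.
\end{proof}

The next step produces a tally that is incompatible both with every agent and with itself.

\begin{lemma}\label{lem:self}
If $w$ is universal, there is a universal $z$ with the same support such that $2z\in\Omega$.
\end{lemma}

\begin{proof}
Write $w=ce_h+u$, where $c\geq1$ and $h$ does not occur in the possibly empty multiset $u$. Put $z=cw+u$. We apply (C2) in three ways, leaving unchanged the occurrences that are not mentioned. Each time, the pairs to be checked consist of two distinct agents, or of a universal tally and one agent, so their sums are in $\Omega$.

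For $i\neq h$, start from $w+e_i$ and replace each occurrence of $h$ by $w$. This gives $z+e_i\in\Omega$. Next, take $b$ outside the support of $w$, start from $w+e_b$, replace each occurrence of $h$ by $w$, and replace $b$ by $e_h$. This gives $z+e_h\in\Omega$, so $z$ is universal. Finally, start from $w+e_h=(c+1)e_h+u$, and replace $c$ occurrences of $h$ by $w$ and the last one by $z$. The result is $cw+z+u=2z$.
\end{proof}

Say that a pair $(g,j)$ of positive integers is \emph{absorbing} for $z$ if $x+jz\in\Omega$ for every tally $x$ of size $g$. This is a restricted weakening: $j$ copies of $z$ dispose of any $g$ further occurrences of agents. A lopsided tally makes the ratio $g/j$ as large as we wish.

\begin{lemma}\label{lem:amplify}
Suppose that $\Omega$ has a lopsided member, that $z$ is universal, and that $2z\in\Omega$. Then $g/j$ is unbounded on the pairs $(g,j)$ that are absorbing for $z$.
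\end{lemma}

\begin{proof}
Let the lopsided member have $k$ occurrences of one agent and $l<k$ occurrences of other agents, and put $m=k+l$. If $l=0$, then (C2) puts every tally of size at least $k$ in $\Omega$, so $(g,1)$ is absorbing for all $g\geq k$. Assume that $l\geq1$, so that $k\geq2$ and $m\geq3$. By (C2), for all tallies $y,x_1,\dots,x_k$,
\begin{equation}\label{eq:rule}
\text{if $2y\in\Omega$ and $x_s+y\in\Omega$ for all $s$, then $x_1+\dots+x_k+ly\in\Omega$.}
\end{equation}

Suppose that $jz\in\Omega$ with $j\geq2$. Applying \eqref{eq:rule} to $y=z$, $x_1=(j-1)z$ and $x_2=\dots=x_k=z$ gives $(j+m-2)z\in\Omega$. Starting from $2z\in\Omega$, we conclude that
\begin{equation}\label{eq:multiples}
2bz\in\Omega\quad\text{for every $b\geq1$ with $b\equiv1\pmod{m-2}$.}
\end{equation}

Now let $(g,j)$ be absorbing. Write $j=b+c$, with $b$ as in \eqref{eq:multiples} and $0\leq c<m-2$. Given a tally $x$ of size $kg$, divide it into tallies $u_1,\dots,u_k$ of size $g$. Apply \eqref{eq:rule} to $y=bz$ and $x_s=u_s+cz$. Its hypotheses hold by \eqref{eq:multiples} and because $x_s+y=u_s+jz$. We obtain $x+(lb+kc)z\in\Omega$. So $(kg,\,lb+kc)$ is absorbing, and $lb+kc\leq lj+km$.

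The pair $(1,1)$ is absorbing because $z$ is universal. By iteration, there are absorbing pairs $(k^t,j_t)$, for $t\geq0$, such that
\[
\frac{j_{t+1}}{k^{t+1}}\leq\frac lk\cdot\frac{j_t}{k^t}+\frac m{k^t}.
\]
Since $l<k$ and $k\geq2$, the ratio $j_t/k^t$ tends to $0$.
\end{proof}

If $\Omega$ has a lopsided member, then universal tallies exist. Indeed, in the notation of the last proof, $ke_1$ is universal if $l=0$. If $l\geq1$, then $k\geq2$, so splitting shows that $e_1+\dots+e_{m-1}$ is universal. The following definition is therefore meaningful.

\begin{definition}
If $\Omega$ has no lopsided member, put $\kappa(\Omega)=\infty$. Otherwise, let $\kappa(\Omega)+1$ be the least cardinality of the support of a universal tally.
\end{definition}

\begin{lemma}\label{lem:core}
If $\kappa(\Omega)$ is finite, every voting rule with no blocking coalition of at most $\kappa(\Omega)$ members has an $\Omega$-dilemma. For every closed $\Omega$, the rule $Q_{n,d}$ has an $\Omega$-dilemma iff $d\geq\kappa(\Omega)$.
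\end{lemma}

\begin{proof}
Let $\kappa=\kappa(\Omega)$ be finite and let $\W$ be such a rule on $n$ agents. By Lemma \ref{lem:self}, there is a universal $z$ with $2z\in\Omega$ whose support has $\kappa+1$ elements. By Lemma \ref{lem:amplify}, there is an absorbing pair $(g,j)$ with $g/j\geq n\,|\W|\,|z|$. Put $K=j|z|$. Since $g\geq nK|\W|$, we can form a list of exactly $g+K$ winning coalitions in which each winning coalition occurs at least $nK$ times.

Let $y$ be a selection from this list, and let $C$ be the set of agents that occur at least $K$ times in $y$. By the pigeonhole principle, $C$ meets every winning coalition. Hence $|C|\geq\kappa+1$. Since $\Omega$ is invariant under permutations, we may assume that $C$ includes the support of $z$. Then $y=x+jz$ for a tally $x$ of size $g$, and so $y\in\Omega$. The list is thus a dilemma.

If $d\geq\kappa(\Omega)$, this applies to $Q_{n,d}$, whose blocking coalitions have at least $d+1$ members. Conversely, a dilemma for $Q_{n,d}$ gives $\kappa(\Omega)\leq d$ by Lemma \ref{lem:extract}.
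\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Put $\kappa(L)=\kappa(\Omega(L))$. Items (i) and (ii) follow from Lemmas \ref{lem:dilemma}, \ref{lem:closed} and \ref{lem:core}. By splitting and permuting, $\Omega(L)$ has a lopsided member iff it contains $ke_1+e_2+\dots+e_{l+1}$ for some $k>l\geq0$. If it contains this tally, then \eqref{eq:hook} holds, since $(a_i^{l+1})$ is exclusive. The converse is Lemma \ref{lem:subst} for the standard valuations. This proves (iii).
\end{proof}

The bound in (ii) is sharp for every logic with $1\leq\kappa(L)<\infty$, as it is attained by the safe rules $Q_{n,\kappa(L)-1}$.

\section{Logics with a prescribed critical number}

Classical logic has critical number $1$: unanimity is safe, and three agents suffice for a majority paradox. The axiom $p$, which yields every formula, gives critical number $0$. We now obtain all the other finite values. For $r\geq1$ and a new atom $q$, consider the axiom
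\[
X_r:\qquad a^{r+1}_1\otimes\dots\otimes a^{r+1}_{r+1}\otimes q\lolli\fal.
\]
It states that $r+1$ mutually exclusive positions are contradictory in any context.

\begin{theorem}\label{th:values}
Let $r\geq1$. Every logic $L$ with $\FLe+X_r\subseteq L\subseteq\Rel+X_r$ has $\kappa(L)=r$. In particular, for odd $n$, the majority rule on $n$ agents is safe for $L$ iff $n\leq2r-1$.
\end{theorem}

\begin{proof}
Let $\xi_1,\dots,\xi_{r+1}$ be exclusive. If we substitute $\xi_i$ for each $p_i$, then $\xi_i$ entails the resulting instance of $a_i^{r+1}$. By substituting a tensor product, or $\mathbf 1$, for $q$, we get $\xi_1,\dots,\xi_{r+1},\Gamma\vdash\fal$ for every $\Gamma$. So $\Omega(L)$ contains every tally whose support has more than $r$ elements. It therefore has a lopsided member, and $e_1+\dots+e_{r+1}$ is universal. Hence $\kappa(L)\leq r$.

Suppose that $\kappa(L)<r$. Then some universal tally $w$ has its support in $U=\{1,\dots,r\}$. Lemma \ref{lem:powerset} in the Appendix provides a model of $\Rel+X_r$ on the subsets of $U$. Assign $\{i\}$ to $p_i$, so that $a_i^r$ has the value $\{i\}$. Let $Y$ be the product of these singletons, with the multiplicities given by $w$. It is non-empty. For each $i\in U$, we have $w+e_i\in\Omega(L)$, so $Y\cdot\{i\}\subseteq\fal$, and so $i\notin Y$. This is a contradiction.
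\end{proof}

Consequently, no fixed number of agents suffices to test whether a logic is compatible with the majority rule. The first step of the hierarchy is already realised by some of the knotted axioms of \cite{HOS}. Write $p^k$ for the tensor product of $k$ copies of $p$.

\begin{fact}\label{fact:knot}
For $k\geq3$, the logic $\FLe+(p^k\lolli p)$ has critical number $2$.
\end{fact}

\begin{proof}
Call the logic $L$. The axiom puts the lopsided tally $ke_1+e_2$ in $\Omega(L)$. By splitting and permuting, $\Omega(L)$ contains every tally of size $k+1$ in which some agent occurs exactly once. So $e_1+e_2+(k-2)e_3$ is universal, and $\kappa(L)\leq2$.

Suppose that a universal tally $w$ has its support in $\{1,2\}$. In the model of Lemma \ref{lem:group}, give $p$ the value $g_1$, so that the exclusive pair $p,\neg p$ has the values $g_1,g_2$. Their product with the multiplicities of $w$ is a group element $g$. Since $w+e_1$ and $w+e_2$ are in $\Omega(L)$, we have $gg_1=\fal=gg_2$. This contradicts $g_1\neq g_2$.
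\end{proof}

\section{Consequences for collective attitudes}

\subsection{Strong negation}

The logics of \cite{P18} are built on \ILLs, intuitionistic linear logic with a strong negation $\sim$. There, the translation sends $\neg$ to $\sim$, and inconsistency means deriving the constant $\bot$, which satisfies $\bot\lolli\phi$. In this subsection, safety is understood in that way. This case is much easier, because $\Gamma\vdash\bot$ implies $\Gamma,\Delta\vdash\bot$.

\begin{theorem}\label{th:strong}
For every logic $L$ that contains \ILLs, items (i) and (ii) of Theorem \ref{th:main} hold, for a suitable critical number, when safety is defined by means of $\sim$ and $\bot$.
\end{theorem}

\begin{proof}
If all the quota rules are safe, take $\infty$. Otherwise, let $\kappa$ be the least $d$ such that some $Q_{n,d}$ is unsafe. It suffices to show that every rule $\W$ with no blocking coalition of at most $\kappa$ members is unsafe.

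Take a profile and formulas with $\gamma_1',\dots,\gamma_m'\vdash\bot$ that witness the unsafety of some $Q_{n,\kappa}$. Fix a set $A$ of $\kappa+1$ of its agents. Each $\gamma_t$ is accepted by a member of $A$. For $i\in A$, let $\beta_i$ be the conjunction of the literals, over the atoms of the $\gamma_t$, that $v_i$ satisfies. For a formula $\phi$ over these atoms, $\beta_i'\vdash\phi'$ if $v_i$ satisfies $\phi$, and $\beta_i'\vdash{\sim}\phi'$ otherwise. This follows by induction from the double negation and De Morgan axioms of \ILLs. Hence every multiset that contains $m$ copies of each $\beta_i'$ derives $\bot$.

Let $\W$ have $n^*$ agents. For each set $C$ of $\kappa+1$ of them, take a separate copy of the atoms and a bijection from $C$ to $A$. On that copy, the members of $C$ evaluate the atoms as their images do, and the other agents evaluate them arbitrarily. Add one more atom that everybody accepts, to keep the agenda contingent. Let $\delta_j$ be the conjunction of all the literals accepted by agent $j$.

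For each $S\in\W$, take $n^*m$ copies of the accepted formula $\bigvee_{j\in S}\delta_j$, and reason by cases on their translations. In each case, the agents $j$ whose $\delta_j'$ occurs at least $m$ times form a blocking coalition, which includes a set $C$ of size $\kappa+1$. The formulas $\delta_j'$, for $j\in C$, entail the corresponding copies of the $\beta_i'$. So each case derives $\bot$.
\end{proof}

\subsection{Corporate beliefs}

The corporate agent of \cite[Section 7.2]{P18} bears all the collectively accepted attitudes. The principles suggested for it are those of the coalitions, except for additive combination. For its belief operator $\bel$, and with $\neg$ and $\fal$ in place of $\sim$ and $\bot$, they are the following.
\begin{itemize}
\item[B1] $\neg\bel\fal$
\item[B3] $\bel\phi\otimes\bel\psi\lolli\bel(\phi\otimes\psi)$
\item[B4] $\bel\phi\lolli\bel\bel\phi$
\item[B5] $\bel(\phi\with\psi)\lolli\bel\phi$
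\item[(re)] from $\vdash\phi\lolli\psi$ and $\vdash\psi\lolli\phi$ infer $\vdash\bel\phi\lolli\bel\psi$
\end{itemize}
By B5 and (re), $\bel$ is monotone: $\phi\vdash\psi$ implies $\bel\phi\vdash\bel\psi$. A supermajority might still justify further axioms that constrain only beliefs. We show that this depends on the introspection axiom B4.

A \emph{positive belief formula} is built by $\wedge$ and $\vee$ from formulas $\bel\phi$, where $\phi$ is propositional. Each agent $i$ has a consistent classical theory $T_i$. The agent accepts $\bel\phi$ iff $\phi\in T_i$, and evaluates $\wedge$ and $\vee$ classically. We fix a valuation $v_i$ that satisfies $T_i$, and we put $(\bel\phi)'=\bel\phi'$. A rule is \emph{safe for beliefs} in $L$ if, whatever the theories, there are no positive belief formulas $\gamma_1,\dots,\gamma_m$, with $m\geq1$ and each accepted by a winning coalition, such that $\gamma_1',\dots,\gamma_m'\vdash\fal$.

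\begin{theorem}\label{th:belief}
Let $L$ be a logic that contains B1, B3, B4 and B5 and is closed under (re). Then items (i) and (ii) of Theorem \ref{th:main} hold for safety for beliefs, for a suitable critical number.
\end{theorem}

\begin{proof}
Let $\Omega$ be the set of tallies $e_{i_1}+\dots+e_{i_m}$ such that $\bel\xi_{i_1},\dots,\bel\xi_{i_m}\vdash\fal$ for every exclusive family $(\xi_i)$. By Lemma \ref{lem:core}, it suffices to show that $\Omega$ is closed and that a rule is unsafe for beliefs iff it has an $\Omega$-dilemma.

(C1) follows from B3, monotonicity and B1. For (C2), proceed as in Lemma \ref{lem:closed}, now taking $\pi_t$ to be the tensor product of the formulas $\bel\xi_j$. The family $(\eta_i)$ is again exclusive, so $\bel\eta_{i_1},\dots,\bel\eta_{i_m}\vdash\fal$. By B4 and B3 we have $\pi_t\vdash\bel\pi_t$, and by monotonicity $\bel\pi_t\vdash\bel\eta_{i_t}$. Therefore $\pi_1,\dots,\pi_m\vdash\fal$.

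Suppose that $\gamma_1',\dots,\gamma_m'\vdash\fal$ and that agent $i_t$ accepts $\gamma_t$. Given an exclusive family $(\xi_i)$, define $\sigma$ as in Lemma \ref{lem:subst}. By \eqref{eq:subst} and monotonicity, $\bel\xi_i\vdash\bel\sigma(\phi')$ for $\phi\in T_i$. By induction, $\bel\xi_i\vdash\sigma(\gamma')$ for every positive belief formula $\gamma$ that $i$ accepts. Substitution and cut give $e_{i_1}+\dots+e_{i_m}\in\Omega$. So an unsafe rule has a dilemma.

Conversely, let $S_1,\dots,S_m$ be a dilemma, and let $T_i$ be the complete theory of the standard valuation $v_i$. The formula $\bigvee_{i\in S_t}\bel\alpha_i^n$ is accepted by $S_t$, and the translations of these $m$ formulas derive $\fal$ by cases.
\end{proof}

\begin{theorem}\label{th:theta}
For every real $\theta\in[1/2,1)$ there is a logic $L_\theta$, containing B1, B3 and B5 and closed under (re), in which $Q_{n,d}$ is safe for beliefs iff $n-d>\theta n$.
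\end{theorem}

\begin{proof}
Put $\lambda=\theta/(1-\theta)\geq1$, so that the condition reads $n-d>\lambda d$. Let $L_\theta$ be the logic of the real-valued model of Lemma \ref{lem:reals}, where $\bel x=\min(x,\lambda x)$. In it, $\Gamma\vdash\fal$ iff the values of the members of $\Gamma$ have sum at most $0$ under every assignment.

Suppose that $n-d>\lambda d$, and let $\gamma_1,\dots,\gamma_m$ be accepted. To agent $i$ associate the assignment that gives an atom the value $1$ if $v_i$ satisfies it, and $-1$ otherwise. Under it, the translation of a positive belief formula has the value $1$ or $-\lambda$, and it has the value $1$ if $i$ accepts the formula. Summing over all the agents and all the $\gamma_t'$, we get at least $m(n-d-\lambda d)>0$. So the sum is positive for some agent, and $\gamma_1',\dots,\gamma_m'\nvdash\fal$.

Suppose that $n-d\leq\lambda d$. Let $S_1,\dots,S_n$ be the cyclic shifts of $\{1,\dots,n-d\}$ in $N$, so that each agent belongs to $n-d$ of them. With the complete theories of the standard valuations, $S_t$ accepts $\gamma_t=\bel\bigvee_{i\in S_t}\alpha_i^n$. Take any assignment, and let $c_i$ be the value of $a_i^n$. Then $c_i+c_j\leq0$ for $i\neq j$. If no $c_i$ is positive, no $\gamma_t'$ has a positive value. If $c_i>0$, then $c_j\leq-c_i$ for all $j\neq i$, and the values of the $\gamma_t'$ have sum at most $(n-d)c_i-\lambda dc_i\leq0$. Hence $\gamma_1',\dots,\gamma_n'\vdash\fal$.
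\end{proof}

\section{Conclusion}

On propositional agendas, and among the extensions of \FLe, Porello's possibility result cannot be carried to further logics by asking for a fixed larger share of the votes. Either the majority rule is safe for groups of every size, or a safe quota rule overrules only a bounded number of agents. Each such bound occurs. For positive, non-nested corporate beliefs, the same alternative holds under B1, B3, B4, B5 and (re), and proportional thresholds appear once B4 is dropped.

Three questions remain. First, Theorem \ref{th:main} classifies the safe quota rules, but it gives only a necessary condition for the other voting rules. Second, we have not treated negated or nested attitudes, nor modalities indexed by the supporting coalitions. Third, we do not know whether a finite critical number is bounded by a computable function of the length of the axioms.

\appendix
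\section{Semantics of the examples}

A \emph{model} is a commutative residuated lattice with a distinguished element $\fal$. The product interprets $\otimes$, its residual interprets $\lolli$, and meet and join interpret $\with$ and $\oplus$. A formula is valid if its value is always greater than or equal to the unit. The valid formulas form a logic \cite{GJKO}, also in the presence of additional operations. A commutative monoid on a finite lattice is residuated if the product preserves all joins, including the empty one, in each argument.

The first family consists of well-known symmetric relation algebras \cite{Mad}.

\begin{lemma}\label{lem:powerset}
For $r\geq1$, there is a model of $\Rel+X_r$ on the lattice of subsets of $U=\{1,\dots,r\}$ in which products of non-empty sets are non-empty, $Y\cdot Z\subseteq\fal$ iff $Y\cap Z=\emptyset$, and $\neg$ is complementation.
\end{lemma}

\begin{proof}
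Put $\fal=U\setminus\{1\}$. Define $1\circ i=i\circ1=\{i\}$. For $i,j\neq1$, define $i\circ j=U$ if $i=j$, and $i\circ j=U\setminus\{1\}$ otherwise. Let $Y\cdot Z$ be the union of the sets $i\circ j$ with $i\in Y$ and $j\in Z$.

This product is commutative, has the unit $\{1\}$, and preserves unions. It suffices to check associativity on singletons. If a factor is $\{1\}$, it is immediate, and otherwise both bracketings give $U$. Every $i\circ j$ is non-empty, and $1\in i\circ j$ iff $i=j$. This gives the three stated properties, and hence the double negation law. Distribution holds for sets, and contraction holds because $i\in i\circ i$. Finally, the values of $a_1^{r+1},\dots,a_{r+1}^{r+1}$ are $r+1$ pairwise disjoint subsets of $U$. One of them is empty, so $X_r$ is valid.
\end{proof}

\begin{lemma}\label{lem:group}
For $k\geq3$, there is a model of $p^k\lolli p$ containing a group of pairwise incomparable elements, with two distinct members $g_1,g_2$ such that $\fal=g_1g_2$ and $\neg g_1=g_2$.
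\end{lemma}

\begin{proof}
Let $G$ be the direct product of two cyclic groups of order $k-1$, generated by $g_1$ and $g_2$. Make its elements pairwise incomparable, and add a least element $\bot$ and a greatest element $\top$. Extend the product by $\bot x=\bot$, and by $\top x=\top$ for $x\neq\bot$. This is a commutative monoid. Multiplication by a member of $G$ is a lattice automorphism, and multiplication by $\bot$ or by $\top$ also preserves joins. Every element satisfies $x^k=x$. With $\fal=g_1g_2$, we have $\neg g_1=g_1^{-1}\fal=g_2$.
\end{proof}

The last model adds a modality to the usual semantics of Abelian logic \cite{MS}.

\begin{lemma}\label{lem:reals}
Let $\lambda\geq1$. On the real numbers, interpret $x\otimes y$ as $x+y$, $x\lolli y$ as $y-x$, $\with$ and $\oplus$ as $\min$ and $\max$, $\mathbf 1$ and $\fal$ as $0$, and $\bel x$ as $\min(x,\lambda x)$. The logic of this model contains B1, B3 and B5 and is closed under (re).
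\end{lemma}

\begin{proof}
B1 holds because $\bel0=0$. A minimum of linear functions is superadditive, which gives B3. The function $\bel$ is increasing, which gives B5. If $\phi\lolli\psi$ and $\psi\lolli\phi$ are valid, then $\phi$ and $\psi$ always have the same value, which gives (re).
\end{proof}

\end{document}
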